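# The Tikhonov–Phillips functional for Gaussian linear–bilinear operators: global minimization, and a sharp stability threshold for square and underdetermined systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Tikhonov–Phillips functional for operators $F(x)=Ax+B(x,x)$ from $\mathbb R^n$ to $\mathbb R^m$ with independent Gaussian coefficients and nonzero linear part. The solution has unit norm, the noise is Gaussian of level $\delta$, and $n/m\to c\in(0,\infty)$. A scalar algebraic system determines a threshold $\alpha_*$. For each fixed $\alpha>\alpha_*$, with probability tending to one, the functional grows quadratically about a unique global minimizer, with a constant independent of the dimension. Steepest descent with continuation in $\alpha$, started at zero, then computes this minimizer to accuracy $\varepsilon$ in $O(\log(1/\varepsilon))$ steps. No source condition and no smallness of the nonlinearity or the noise is assumed. For $c\ge1$ the threshold is sharp: at and below it there is no dimension-independent growth. For $c\le1$ the admissible range contains every positive $\alpha\ge4\delta^2$.

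## 1 Introduction

Suppose that a solution $x_*$ of a nonlinear equation

$$F(x)=y \tag{1}$$

is to be recovered from perturbed data $y^\delta$. If (1) is unstable or underdetermined, the standard remedy is to minimize the Tikhonov–Phillips functional, here with a priori guess zero,

$$\Phi_\alpha(x)=\|F(x)-y^\delta\|^2+\alpha\|x\|^2 . \tag{2}$$

The convergence theory [6] concerns global minimizers of (2), whereas descent methods produce local ones. This gap is a basic open problem of the subject [5].

For sums of a linear and a bilinear operator, Ramlau [13] proposed the ITP/SD algorithm. It minimizes (2) by steepest descent for a large parameter and then lowers the parameter step by step. He proved convergence to a global minimizer under hypotheses that include

$$x_*=F'(x_*)^*\omega,\qquad \gamma\|\omega\|<1, \tag{3}$$

where $\gamma$ is a Lipschitz constant of $F'$. The later extensions [11, 14, 19] also rest on source conditions. The purpose of (3) is to let the penalty alone dominate the indefinite part of the Hessian. This leaves open whether continuation works when (3) fails badly, and how far $\alpha$ can then be lowered.

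We address both questions for Gaussian operators. Let

$$F(x)=Ax+B(x,x),\qquad B(x,\tilde x)_i=\tfrac12\langle W_ix,\tilde x\rangle,\qquad y^\delta=F(x_*)+\delta\eta . \tag{4}$$

Here $x_*\in\mathbb R^n$ is a fixed unit vector, and $A\in\mathbb R^{m\times n}$ has $N(0,k/m)$ entries. The matrices $W_1,\dots,W_m$ are symmetric, with $N(0,1/m)$ entries above the diagonal and $N(0,2/m)$ entries on it. The vector $\eta$ has $N(0,1/m)$ entries. All these variables are independent.

Throughout, $k>0$ and $\delta\ge0$ are fixed, $m\to\infty$ and $n/m\to c\in(0,\infty)$. Small $k$ corresponds to a strong nonlinearity or, after rescaling, to a poor a priori guess. *With high probability* means with probability tending to one.

We say that $\Phi_\alpha$ has *growth $\kappa$* (at $x$) if

$$\Phi_\alpha(\tilde x)\ge\Phi_\alpha(x)+\kappa\|\tilde x-x\|^2\qquad\text{for all }\tilde x\in\mathbb R^n. \tag{5}$$

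The point $x$ is then the unique global minimizer $x_\alpha^\delta$. For the model (4) and a number $\alpha_*=\alpha_*(c,k,\delta)\ge0$ defined in Section 2.1, we prove the following.

- For fixed $\alpha>\alpha_*$, with high probability, (5) holds with $\kappa$ independent of the dimension, and ITP/SD finds $x_\alpha^\delta$ in a number of steps independent of the dimension (Theorems 2.7 and 2.8).
- For $c\ge1$ and $0<\alpha\le\alpha_*$, (5) fails with high probability for every fixed $\kappa>0$ (Theorem 2.9). For square and underdetermined systems, continuation therefore succeeds whenever the global minimizer is stable in the sense of (5).
- For $c\le1$, every positive $\alpha\ge4\delta^2$ exceeds $\alpha_*$. If $\delta>0$, the choice $\alpha=4\delta^2$ gives error at most $\sqrt{2\delta}$ with high probability (Corollary 3.1). This includes $n=m$, where $\gamma\|\omega\|$ is of order $\sqrt m$.

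These are average-case results. They do not cover a given deterministic operator, such as the SPECT operator of [13], and we make no claim of computational hardness below $\alpha_*$.

The closest earlier work is due to Fyodorov [7], who studied least squares on a sphere for the operators (4) by the nonrigorous replica method. When the norm of $x$ is fixed, our scalar equations and the inequality $\Lambda<1$ below correspond to his replica symmetric equation and stability condition. The linear case is treated in [8].

For purely quadratic Gaussian operators, benign landscapes and convergence of gradient descent are known when $m/n$ exceeds a large constant [3, 16]. The mean field computations in [10] indicate that plain gradient descent is trapped when $m<2.28\,n$. Message passing performs well with far fewer data [15], and annealing of a quadratic penalty has been studied for phase retrieval by methods of statistical physics [17]. Replica formulas for nonconvex generalized linear models are proved in [18], by combining Gordon's inequality with message passing.

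Our proof is itself a continuation in $\alpha$. Growth at one parameter persists, with a worse constant, at a slightly smaller one. Gaussian integration by parts, used much as in the convex theory [2], then locates the minimizer. A comparison inequality, applied conditionally on the minimizer, restores the original constant. Combining the Kac–Rice formula with a conditional comparison is an idea we take from [4]. Here the conditioning is justified by isoperimetry, so that no count of critical points has to be computed.

## 2 Global minimization of the Tikhonov–Phillips functional for Gaussian operators

### 2.1 A scalar system for the error and the residual

To $x\in\mathbb R^n$ we attach $t=\langle x,x_*\rangle$, $Q=\|x\|^2$ and $x_\perp=x-tx_*$. With $\xi(s)=ks+s^2/2$, set

$$z=Q-t^2,\qquad a=k+Q,\qquad \sigma^2=\xi(Q)-2\xi(t)+\xi(1)+\delta^2,\qquad w=\sqrt{caz}. \tag{6}$$

A tilde marks the same quantities for a second point. We have $\sigma^2=\mathbb E\|F(x)-y^\delta\|^2\ge k\|x-x_*\|^2+\delta^2$.

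Consider the following system for $t$, $Q\ge t^2$ and $g>0$, in which $u=cag$:

$$t=g(k+t),\qquad z=cag^2\sigma^2,\qquad \alpha=(1-u)\Big(\frac1g-a+cg\sigma^2\Big). \tag{7}$$

Put $\Lambda=cg^2(a^2+\sigma^2)$. A solution with $\sigma>0$ satisfies

$$w=u\sigma,\qquad \Lambda=\frac{u^2}{c}+\frac za=\frac{az}{\sigma^2}+\frac za,\qquad \alpha=\frac{1-u}{g}\Big(1-ag+\frac za\Big). \tag{8}$$

We call a solution *regular* if

$$t>0,\qquad u<\min\{1,c\},\qquad \Lambda<1 .$$

Since $\sigma=0$ would force $t=Q=1$ and $u=c$, a regular solution has $\sigma,z,\alpha>0$. It also has $g<1$. The function

$$\Psi_\alpha(t,Q)=(\sigma-w)_+^2+\alpha Q$$

will turn out to be an asymptotic lower bound for $\Phi_\alpha$.

**Proposition 2.1** *A regular solution $(t,Q)$ is the only minimizer of $\Psi_\alpha$. On every bounded set,*

$$\Psi_\alpha(\tilde t,\tilde Q)\ge\Psi_\alpha(t,Q)+\kappa_1\big(|\tilde t-t|+|\tilde Q-Q|\big)^2, \tag{9}$$

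*with $\kappa_1>0$ uniform over compact families of regular solutions.*

Proof:
Let $D=\tilde Q-Q$ and $\tilde u=cg\tilde a=u+cgD>0$. If $\tilde u\le1$, then

$$(\tilde\sigma-\tilde w)_+^2\ge(1-\tilde u)(\tilde\sigma^2-\tilde w^2/\tilde u).$$

Indeed, the right side is nonpositive when $\tilde w\ge\tilde\sigma$, and otherwise the two sides differ by $(\tilde u\tilde\sigma-\tilde w)^2/\tilde u$. Since $\tilde w^2/\tilde u=\tilde z/g$, the first two equations in (7) give

$$\tilde\sigma^2-\tilde w^2/\tilde u=P(D)+(1/g-1)(\tilde t-t)^2,\qquad P(D)=(1-u)\sigma^2+(a-1/g)D+D^2/2 .$$

By the third equation, the linear term cancels in the identity

$$(1-\tilde u)P(D)+\alpha\tilde Q=\Psi_\alpha(t,Q)+\Big(c-u+\frac{1-\tilde u}{2}\Big)D^2 . \tag{10}$$

Hence, for $\tilde u\le1$,

$$\Psi_\alpha(\tilde t,\tilde Q)-\Psi_\alpha(t,Q)\ge(c-u)D^2+(1-\tilde u)(1/g-1)(\tilde t-t)^2 .$$

For $\tilde u>1$ we use $\Psi_\alpha(\tilde t,\tilde Q)\ge\alpha\tilde Q$ together with (10) at $\tilde u=1$. The difference is then at least $(c-u)(1-u)^2/(cg)^2$.

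Thus (9) holds where $1-\tilde u\ge(1-u)/2$, and elsewhere the difference is bounded below by a positive constant. □

**Proposition 2.2** *There is $\alpha_*\ge0$ such that (7) has a regular solution exactly for $\alpha>\alpha_*$. This solution is unique and continuous in $\alpha$. As $\alpha$ decreases from $\infty$ to $\alpha_*$, both $t$ and $Q$ increase from $0$ to finite limits.*

Proof:
For $t>0$ put $g=t/(k+t)$ and $f(t,Q)=z/g^2-ca\sigma^2$. The first two equations in (7) say that $f=0$, and the third defines $\alpha$. We compute

$$\partial_Qf=\frac{1-\Lambda}{g^2},\qquad \partial_tf=-\frac{2(k+t)(1-u)}{g}-\frac{2z}{g^3}\frac{dg}{dt}.$$

For fixed $Q$, the set of $t\in(0,\sqrt Q)$ with $u<1$ is an interval on which $\partial_tf<0$. So each $Q$ belongs to at most one regular solution. The set $I$ of these $Q$ is open, and $t$ and $u$ are smooth increasing functions on each of its components.

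For small $Q$ we have $f(0+,Q)=\infty$ and $f(\sqrt Q,Q)<0$. A root has $g\le\sqrt Q/k$ and is therefore regular. Moreover, $\alpha\to\infty$ as $Q\to0$.

Suppose that a component of $I$ has a left endpoint $Q_0>0$, and pass to the limit $Q\downarrow Q_0$. The limit of $t$ is positive, since otherwise $z\to0$ by (7) and $Q_0=0$. The bound on $u$ persists by monotonicity. As $Q_0\notin I$, we must have $\Lambda=1$ there. The curve $f=0$ continues smoothly through this point, and at the point

$$dt/dQ=0,\qquad d\Lambda/dQ=3cg^2a>0 . \tag{11}$$

This contradicts $\Lambda<1$ to the right of $Q_0$. Hence $I=(0,Q_*)$, and $Q_*<\infty$ because $ag<1$ and $g$ increases.

By Proposition 2.1, the continuous map $Q\mapsto\alpha$ is injective on $I$. It is therefore decreasing, and we let $\alpha_*$ be its limit at $Q_*$. □

### 2.2 Consequences of quadratic growth

Let $\mathcal H=\mathbb R^n\times\mathrm{Sym}_n\times\mathbb R$, with the trace inner product on the symmetric matrices, and define

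$$e(x)=\Big(\sqrt k\,(x_*-x),\ \frac{x_*x_*^T-xx^T}{\sqrt2},\ \delta\Big),\qquad T=T_x=-De(x).$$

The coefficients in (4) can be identified with a linear map $G:\mathcal H\to\mathbb R^m$ with independent $N(0,1/m)$ entries, in such a way that

$$r:=y^\delta-F(x)=Ge(x),\qquad J:=F'(x)=GT.$$

Distances between such maps are measured in the Hilbert–Schmidt norm. Direct calculation gives

$$\begin{aligned}
\langle e(x),e(\tilde x)\rangle&=\xi(\langle x,\tilde x\rangle)-\xi(t)-\xi(\tilde t)+\xi(1)+\delta^2,\\
T^*e(\tilde x)&=(k+t)x_*-(k+\langle x,\tilde x\rangle)\tilde x,\qquad T^*T=aI+xx^T .
\end{aligned} \tag{12}$$

Write $\rho=\|r\|$ and $W_r=\sum_ir_iW_i$. Half the Hessian of $\Phi_\alpha$ is $H=J^*J+\alpha I-W_r$. A point is critical if and only if $J^*r=\alpha x$, and then

$$\Phi_\alpha(x+h)-\Phi_\alpha(x)=\|F(x+h)-F(x)\|^2-2\langle r,B(h,h)\rangle+\alpha\|h\|^2 . \tag{13}$$

Let $|G|_*=\|A\|+\|B\|+\|\eta\|$, with operator norms, so that $|G|_*\le C\|G\|_{HS}$. A union bound over nets of the unit spheres gives a constant $K$ such that $|G|_*\le K$ with high probability. Constants never depend on the dimension.

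Let $\alpha$ vary in a compact interval $[\alpha_-,\alpha_+]\subset(0,\infty)$, and let $|G|_*\le2K$. All minimizers then lie in a fixed ball $\|x\|\le R_0$. We always take $\kappa\le\alpha_-/2$. Since $\Phi_\alpha(\tilde x)\ge\alpha_-\|\tilde x\|^2$, there is $R\ge R_0+1$ such that (5) is automatic for $\|x\|\le R_0$ and $\|\tilde x\|\ge R$.

**Lemma 2.3** *Given $\kappa$, the following holds for all sufficiently small $\varepsilon>0$.*

1. *Let $|G|_*\le2K$, and let $x$ be a critical point with $\|x\|\le R_0$. If $\Phi_\alpha(\tilde x)\ge\Phi_\alpha(x)+\kappa\|\tilde x-x\|^2-\varepsilon$ for $\|\tilde x\|\le R$, then $\Phi_\alpha$ has growth $\kappa/2$ at $x$.*
2. *Let $|G|_*\le K$, and let $\Phi_\alpha$ have growth $\kappa$. If $G$ and $\alpha$ are changed by at most $\varepsilon$, the new functional has growth $\kappa/2$, and the minimizer moves by $O(\sqrt\varepsilon)$.*

Proof:
For $\|h\|\le1$ we have $|\Phi_\alpha(x+h)-\Phi_\alpha(x)-\langle Hh,h\rangle|\le C\|h\|^3$. Take $d=\min\{1,\kappa/(8C)\}$ and $\varepsilon\le\kappa d^2/4$. The hypothesis on the sphere $\|h\|=d$ gives $H\ge5\kappa/8$, and hence growth $\kappa/2$ for $\|h\|\le d$. For $\|h\|\ge d$ the hypothesis itself suffices.

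In part 2 the functional changes by $O(\varepsilon)$ on the ball of radius $R$, so the minimizer moves by $O(\sqrt\varepsilon)$. Part 1 applies at the new minimizer, with error $O(\sqrt\varepsilon)$. □

We shall use the Gaussian isoperimetric inequality [12]. If a Gaussian measure on a Euclidean space has covariance $I/m$, and a set has measure $\mathsf N(-s)$, then its $\varepsilon$-neighborhood has measure at least

$$\mathsf N(-s+\varepsilon\sqrt m)\ \ge\ e^{s\varepsilon\sqrt m-\varepsilon^2m/2}\,\mathsf N(-s). \tag{14}$$

Here $\mathsf N$ is the standard normal distribution function, and the last inequality follows by shifting the variable of integration.

**Proposition 2.4** *Fix $\alpha,\kappa>0$. Suppose that, along a sequence of dimensions, $\Phi_\alpha$ has growth $\kappa$ with probability bounded away from zero. Then, along a subsequence, the values $t,Q,\rho$ at the minimizer converge in probability to constants. With a suitable $g>0$ these solve (7), and*

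$$u<1,\qquad\Lambda<1,\qquad\sigma>0,\qquad\rho=(1-u)\sigma .$$

Proof:
*Concentration.* Let $\Omega$ be the set of $G$ with $|G|_*\le K$ and growth $\kappa$, and let $U$ be its open $\varepsilon$-neighborhood, with $\varepsilon$ from Lemma 2.3. On $U$ the minimizer is unique and $H\ge\kappa/2$ there. So $x$ and $r$ are smooth functions of $G$, with

$$dx=H^{-1}(T^*dG^*r+J^*dG\,e),\qquad dr=dG\,e-J\,dx . \tag{15}$$

Choose a Lipschitz cutoff $\chi$ that equals $1$ within distance $\varepsilon/3$ of $\Omega$ and $0$ beyond distance $2\varepsilon/3$. By isoperimetry, $\chi=1$ with high probability.

For $s\in\{0,1,\frac12,\frac13,\dots\}$ set

$$S=(H+sI)^{-1},\qquad \tau_s=\frac1m\operatorname{tr}S,\qquad u_s=\frac1m\operatorname{tr}JSJ^* .$$

The functions $t,Q,\rho^2,\tau_s,u_s$ and their gradients are bounded on $U$. After multiplication by $\chi$ they have variance $O(1/m)$, by the Gaussian Poincaré inequality. Along a subsequence they therefore converge in probability to constants, which we denote by the same letters. Write $\tau=\tau_0$ and $u=u_0$. Since $H$ is bounded, $\tau>0$.

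For a smooth field $V(G)$ of bounded Hilbert–Schmidt norm on $U$, Gaussian integration by parts gives

$$\mathbb E\,\chi\langle G,V\rangle=\frac1m\mathbb E\,\chi\operatorname{div}V+O(1/m). \tag{16}$$

*Fields of rank one.* Take $V=r\,v(x)^*$, where $v(x)\in\mathcal H$ and its derivative are bounded. By (15),

$$\operatorname{div}V=m(1-u_0)\langle e,v\rangle+\rho^2\operatorname{tr}(H^{-1}T^*Dv)-\langle r,JH^{-1}T^*v\rangle+\langle e,Dv\,H^{-1}J^*r\rangle .$$

The last two terms are $O(1)$. We choose in turn $v=e$, $v=Tx_*$ and $v=Tx_\perp$. Up to bounded matrices of bounded rank, $T^*Dv$ equals $-aI$, $tI$ and $(a+z)I$, respectively. Using (12), (16) and $J^*r=\alpha x$, we obtain for the limits

$$\begin{aligned}
\rho^2&=(1-u)\sigma^2-a\tau\rho^2,\\
\alpha t&=(1-u)(k+t-at)+\rho^2\tau t,\\
\alpha z&=-(1-u)az+\rho^2\tau(a+z).
\end{aligned} \tag{17}$$

*Traces.* Next take $V_1=JST^*/m$ and $V_2=\sqrt2\,r\,(0,S,0)^*/m$. Then $\langle G,V_1\rangle=u_s$ and $\langle G,V_2\rangle=\operatorname{tr}(W_rS)/m$.

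The part of $DV_i$ that comes from the dependence of $(x,r)$ on $G$ has rank at most $n+m$ and norm $O(m^{-1/2})$. It contributes $O(\sqrt m)$ to the divergence. We may therefore differentiate with $x$ and $r$ frozen, using

$$dS=-S\,(dJ^*J+J^*dJ-dW_r)\,S.$$

Let $M$ run through an orthonormal basis of $\mathrm{Sym}_n$, so that $\sum_MMSM=\frac12\big((\operatorname{tr}S)I+S\big)$. The unit direction $dG=r(0,M,0)^*/\rho$ produces $dW_r=\sqrt2\rho M$ and $dJ=\sqrt2\,r(Mx)^T/\rho$. Directions orthogonal to all of these leave $W_r$ unchanged, and $V_2$ lies in their span. (For $r=0$ the corresponding terms vanish.) The frozen divergences are thus

$$\begin{aligned}
\operatorname{div}V_1&=(1-u_s)\operatorname{tr}(TST^*)-\frac1m\|JST^*\|_{HS}^2+\frac2m\sum_M\langle r,JSMSMx\rangle=m(1-u_s)a\tau_s+O(1),\\
\operatorname{div}V_2&=\frac{2\rho^2}m\sum_M\operatorname{tr}(MSMS)-\frac4m\sum_M\langle r,JSMSMx\rangle=m\rho^2\tau_s^2+O(1).
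\end{aligned}$$

Together with $\operatorname{tr}\big((H+sI)S\big)=n$, this gives in the limit

$$u_s=\frac{a\tau_s}{1+a\tau_s},\qquad \psi(\tau_s)+s\tau_s=c,\qquad\text{where}\quad\psi(\theta)=\frac{a\theta}{1+a\theta}+\alpha\theta-\rho^2\theta^2 . \tag{18}$$

*Conclusion.* We have $0<u<1$, and we set $g=u/(ca)=(1-u)\tau/c$. The first line of (17) becomes $\rho=(1-u)\sigma$, so $\rho\tau=cg\sigma$. From $\psi(\tau)=c$ we get

$$\alpha+(1-u)a-\rho^2\tau=(1-u)/g .$$

This is the third equation in (7), and it turns the other two lines of (17) into the first two. If $\sigma$ were zero, (7) would give $\alpha=0$.

Finally, $0\le\tau-\tau_s\le Cs$, while $\psi(\tau)-\psi(\tau_s)=s\tau_s$. Letting $s\to0$ shows that $\psi'(\tau)>0$. Since $\tau\psi'(\tau)=c-u^2-\rho^2\tau^2=c(1-\Lambda)$, we conclude that $\Lambda<1$. □

### 2.3 A growth property of the Tikhonov–Phillips functional

**Lemma 2.5** *Let $Z:\mathcal H\to\mathbb R^{m'}$, $m'\in\{m-1,m\}$, and $\phi\in\mathcal H$ have independent $N(0,1/m)$ entries. Let $v,v_0$ map a compact subset of $\{b\in\mathbb R^n:\|b\|\le\ell\}$ into $\mathcal H$, with $\|v\|$ constant and*

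$$\|v(b)-v(b')\|^2+\|v_0(b)-v_0(b')\|^2\le L^2\|b-b'\|^2 .$$

*Suppose that $\|v\|,\|v_0\|,L,\ell\le C$. For each $\varepsilon>0$ there is $\lambda=\lambda(\varepsilon,C)>0$ such that, for large $m$ and with probability at least $1-e^{-\lambda m}$,*

$$\|Zv(b)\|+\langle\phi,v_0(b)\rangle\ge\|v(b)\|-\sqrt c\,L\ell-\varepsilon\qquad\text{for all }b.$$

Proof:
Let $\zeta\in\mathbb R^{m'}$ and $\phi'\in\mathcal H$ be further independent vectors with $N(0,1/m)$ entries. Gordon's inequality [9] states that, for every continuous function $f(b)$,

$$\mathbb E\min_b\big(\|Zv\|+f\big)\ge\|v\|\,\mathbb E\|\zeta\|+\mathbb E\min_b\big(\langle\phi',v\rangle+f\big).$$

We apply it conditionally on $\phi$, with $f=\langle\phi,v_0\rangle$. The process $\langle\phi',v\rangle+\langle\phi,v_0\rangle$ has smaller increments than $L\langle\zeta',b\rangle$, where $\zeta'\sim N(0,I_n/m)$. By the Sudakov–Fernique inequality [12], its expected minimum is at least $-L\ell\sqrt{n/m}$. Since $\mathbb E\|\zeta\|\to1$, Gaussian concentration finishes the proof. □

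We call the set of points with given $(t,Q)$ a *slice*. On a slice, convexity of $\xi$ gives

$$\|e(x)-e(\tilde x)\|^2\le a\|x-\tilde x\|^2. \tag{19}$$

Lemma 2.5 with $b=x_\perp$, $v=e(x)$ and $v_0=0$ yields $\|Ge(x)\|\ge\sigma-w-\varepsilon$ on the slice. When $|G|_*\le K$, a fine finite family of slices controls the whole ball. So for every $\varepsilon>0$, with high probability,

$$\Phi_\alpha(x)\ge\Psi_\alpha(t,Q)-\varepsilon\qquad\text{for all }\|x\|\le R. \tag{20}$$

This bound separates the minimizer from other slices. The next result separates it from the rest of its own slice.

**Proposition 2.6** *Let $\alpha>\alpha_*$. Suppose that $\Phi_\alpha$ has some fixed growth $\kappa>0$ with high probability, and that $t,Q,\rho$ at the minimizer $x$ converge in probability to the values $t,Q,(1-u)\sigma$ of the regular solution. Then for every $\varepsilon>0$, with high probability, all $\tilde x$ in the slice of $x$ satisfy*

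$$\|Ge(\tilde x)\|\ge\|Ge(x)\|+\kappa_2\|\tilde x-x\|^2-\varepsilon,\qquad \kappa_2=\frac{w(1-\sqrt\Lambda)^2}{2z}. \tag{21}$$

*Here $\kappa_2$ is evaluated at the regular solution and does not depend on $\kappa$.*

Proof:
*A prescribed critical point.* Let $\mathcal D$ be the open set of pairs $(x,r)\in\mathbb R^n\times\mathbb R^m$ whose values $t,Q,\rho$ are within $\varepsilon_0$ of the limits. We write $o(1)$ for errors that tend to zero with $\varepsilon_0$, uniformly in $m$. Fix $(x,r)\in\mathcal D$, and condition $G$ to lie in the affine space

$$\mathcal L_{x,r}=\{G:\ Ge=r,\ T^*G^*r=\alpha x\},\qquad e=e(x).$$

Write $G=r\varphi^*/\rho+G_\perp$, where $G_\perp$ maps into $r^\perp$. The constraints read

$$G_\perp e=0,\qquad\langle\varphi,e\rangle=\rho,\qquad T^*\varphi=\alpha x/\rho . \tag{22}$$

They are uniformly linearly independent. Indeed, $T^*T\ge k$, and compressing the matrix component to $x^\perp$ shows that $\operatorname{dist}(e,\operatorname{ran}T)\ge z/(\sqrt2Q)$.

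Let $\mathcal V=\mathbb Re+\operatorname{ran}T$. Under the conditional law,

$$G_\perp=ZP_{e^\perp},\qquad\varphi=\bar\varphi+P_{\mathcal V^\perp}\phi,$$

with $Z,\phi$ as in Lemma 2.5 and with $\bar\varphi\in\mathcal V$ determined by (22). We claim that

$$\bar\varphi=\frac e\sigma+\frac{w}{az}Tx_\perp+o(1). \tag{23}$$

At the limiting values we have $w/(az)=1/(ag\sigma)$. By (12) and (7), the displayed vector then has inner product $\sigma-w=\rho$ with $e$, and $T^*$ maps it to $\sigma^{-1}(1/g-a+cg\sigma^2)x=\alpha x/\rho$. Uniform independence of the constraints gives (23).

Now fix $d\in[0,2z]$, and consider the points of the slice with $\|\tilde x-x\|^2=2d$. Put $p_1=1-d/z$ and $p_2=1-d/a$. These points have the form

$$\tilde x=tx_*+p_1x_\perp+b,\qquad b\perp x_*,x_\perp,\qquad\|b\|^2=z(1-p_1^2).$$

For $\tilde e=e(\tilde x)$, (12) and (23) give

$$\langle\tilde e,e\rangle=\nu\sigma^2,\qquad\nu=1-\frac{ad-d^2/2}{\sigma^2},\qquad\langle\bar\varphi,\tilde e\rangle=\nu\sigma-wp_1p_2+o(1).$$

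All of $p_1,p_2,\nu$ lie in $[-1,1]$. By the Cauchy–Schwarz inequality,

$$\|G\tilde e\|\ge\nu\langle\varphi,\tilde e\rangle+\sqrt{1-\nu^2}\,\|ZP_{e^\perp}\tilde e\| .$$

Let $\Delta$ be the difference of the vectors $\tilde e$ belonging to $b$ and $b'$, and let $h=b-b'$. Then

$$\|\Delta\|^2\le a\|h\|^2,\qquad T^*\Delta=-ap_2h,\qquad \|Th\|^2=a\|h\|^2.$$

Hence $\|P_{\mathcal V^\perp}\Delta\|^2\le a(1-p_2^2)\|h\|^2$. Lemma 2.5 therefore applies with

$$v=\sqrt{1-\nu^2}\,P_{e^\perp}\tilde e,\qquad v_0=\nu P_{\mathcal V^\perp}\tilde e,\qquad\|v\|=(1-\nu^2)\sigma,\qquad L^2=a(1-\nu^2p_2^2).$$

Write $p_1=\cos\vartheta_1$ and $\nu p_2=\cos\vartheta_2$, with angles in $[0,\pi]$. Up to an arbitrarily small error, and outside an event of exponentially small probability, we obtain

$$\|G\tilde e\|\ge\sigma-w\cos\vartheta_1\cos\vartheta_2-w\sin\vartheta_1\sin\vartheta_2=\sigma-w\cos(\vartheta_1-\vartheta_2).$$

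Moreover $1-\cos\vartheta_1=d/z$, while by (8)

$$1-\cos\vartheta_2\le(1-\nu)+(1-p_2)\le d\Big(\frac a{\sigma^2}+\frac1a\Big)=(\Lambda+o(1))\frac dz .$$

The triangle inequality for chords of the unit circle yields

$$1-\cos(\vartheta_1-\vartheta_2)\ge(1-\sqrt\Lambda)^2\,\frac dz-o(1).$$

As $\sigma-w=\rho+o(1)$, this is (21) for the given $d$.

Let $\mathcal A\subset\mathcal L_{x,r}$ be the event that $|G|_*\le K$, that $\Phi_\alpha$ has growth $\kappa$ at $x$, and that (21) fails somewhere on the slice. Fix $\varepsilon_0$ small, and use a fine finite grid of angles $\vartheta_1$. We conclude that $\mathcal A$ has conditional probability at most $e^{-\lambda m}$, with $\lambda>0$ uniform on $\mathcal D$.

*Passage to the minimizer.* Let $\mathcal M\subset\mathcal L_{x,r}$ be the event that $\Phi_\alpha$ has growth $\kappa/2$ at $x$. Throughout $\mathcal L_{x,r}$ the point $x$ is critical. By Lemma 2.3(1), for a small fixed $\varepsilon_1\le\sqrt\lambda$, the $\varepsilon_1$-neighborhood of $\mathcal A$ in $\mathcal L_{x,r}$ lies in $\mathcal M$.

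Such a displacement changes $H$ by $O(1)$ in Hilbert–Schmidt norm. Since $H\ge\kappa/2$ at both ends, it changes $\log\det H$ by at most $C\sqrt m$.

For $\theta>0$, apply (14) to $\mathcal A\cap\{\det H>\theta\}$. For large $m$ this set has $s\ge\sqrt{\lambda m}$. With $\mathbb P_{x,r}$ denoting the conditional law, we get

$$\mathbb P_{x,r}\big(\mathcal M,\ \det H>\theta e^{-C\sqrt m}\big)\ge e^{\varepsilon_1^2m/2}\,\mathbb P_{x,r}\big(\mathcal A,\ \det H>\theta\big).$$

Integration over $\theta$ gives

$$\mathbb E_{x,r}[1_{\mathcal A}\det H]\le e^{C\sqrt m-\varepsilon_1^2m/2}\,\mathbb E_{x,r}[1_{\mathcal M}\det H]. \tag{24}$$

Critical points and their residuals are the zeros of the Gaussian field $\Gamma(x,r)=(\alpha x-T^*G^*r,\ r-Ge(x))$. Its Jacobian determinant is $\det H$, and on $\mathcal D$ its value has a nondegenerate density $p_{x,r}$. The Kac–Rice formula [1, Chapter 6] states that

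$$\mathbb E\sum_{\substack{(x,r)\in\mathcal D\\ \Gamma=0,\ \det H\ne0}}f(G,x,r)=\int_{\mathcal D}\mathbb E_{x,r}\big[f\,|\det H|\big]\,p_{x,r}(0)\,dx\,dr .$$

Since $G$ is finite dimensional, this is an instance of the coarea formula and holds for every Borel function $f\ge0$.

For $f=1_{\mathcal M}$ the left side is at most $1$, because (5) can hold at only one point. By (24), the left side for $f=1_{\mathcal A}$ tends to zero. With high probability the minimizer lies in $\mathcal D$, has growth $\kappa$, and $|G|_*\le K$. This proves the assertion. □

We can now carry out the continuation.

**Theorem 2.7** *Consider the model (4). For every $\alpha_->\alpha_*$ there is $\kappa>0$ such that, with high probability, all functionals $\Phi_\alpha$ with $\alpha\ge\alpha_-$ have growth $\kappa$. For each fixed $\alpha>\alpha_*$,*

$$\langle x_\alpha^\delta,x_*\rangle\to t,\qquad\|x_\alpha^\delta\|^2\to Q,\qquad\|F(x_\alpha^\delta)-y^\delta\|\to(1-u)\sigma \tag{25}$$

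*in probability, where the limits belong to the regular solution of (7).*

Proof:
We work on the event $|G|_*\le K$. A minimizer satisfies $\rho^2+\alpha Q\le\|y^\delta\|^2$. By (13) there is therefore $\alpha_+$ such that $\Phi_\alpha$ has growth $\alpha/2$ for all $\alpha\ge\alpha_+$.

If $\alpha_+$ is large, the minimizer is so small that every limit in Proposition 2.4 has $|t|<k$ and $ag<1$. Since $g>0$, it has $t>0$ and is regular. By uniqueness, (25) holds at $\alpha_+$.

*Claim.* There is $\kappa_0>0$ with the following property. If, for some $\alpha\in[\alpha_-,\alpha_+]$, (25) holds and $\Phi_\alpha$ has some fixed positive growth with high probability, then it has growth $\kappa_0$ with high probability.

To prove this, let $x$ be the minimizer and let $\|\tilde x\|\le R$. Put $D=|\tilde t-t(x)|+|\tilde Q-Q(x)|$. Below, $\varepsilon$ stands for errors that can be made arbitrarily small with high probability, and all other constants are uniform on $[\alpha_-,\alpha_+]$. By (9), (20) and (25),

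$$\Phi_\alpha(\tilde x)-\Phi_\alpha(x)\ge\kappa_1D^2-\varepsilon . \tag{26}$$

Since $z$ is bounded below, the slice of $x$ contains a point $\hat x$ with $\|\hat x-\tilde x\|\le CD$. Since $\rho$ is bounded below, (21) gives

$$\Phi_\alpha(\hat x)-\Phi_\alpha(x)\ge2\rho\big(\|Ge(\hat x)\|-\rho\big)\ge\kappa_3\|\hat x-x\|^2-\varepsilon$$

with $\kappa_3>0$. The gradient of $\Phi_\alpha$ is Lipschitz on the ball and vanishes at $x$, so

$$\Phi_\alpha(\tilde x)\ge\Phi_\alpha(\hat x)-C\|\hat x-x\|D-CD^2.$$

Young's inequality now yields

$$\Phi_\alpha(\tilde x)-\Phi_\alpha(x)\ge\tfrac14\kappa_3\|\tilde x-x\|^2-C'D^2-\varepsilon . \tag{27}$$

A convex combination of (26) and (27) eliminates $D$, and Lemma 2.3(1) proves the claim.

Suppose now that growth $\kappa_0$ and (25) hold at $\alpha$. Let $\alpha'\in[\alpha_-,\alpha]$ differ from $\alpha$ by at most a small fixed step. By Lemma 2.3(2), $\Phi_{\alpha'}$ has growth $\kappa_0/2$ with high probability, and its minimizer is close to $x_\alpha^\delta$.

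On the compact curve of regular solutions, the inequalities $t>0$ and $ag<1$ hold with a uniform margin. For a small enough step they pass to every limit given by Proposition 2.4 at $\alpha'$. These limits are thus regular, so (25) holds at $\alpha'$. The claim restores growth $\kappa_0$.

Finitely many steps reach any point of $[\alpha_-,\alpha_+]$. Applying Lemma 2.3(2) around the points of a finite grid gives growth $\kappa_0/2$ for all these parameters simultaneously. Finally, $\alpha_+$ may be taken as large as we please. □

### 2.4 Steepest descent with continuation

We use the ITP/SD algorithm of [13] with a constant step size $\beta$ and a fixed number $l_0$ of inner steps.

- Choose $\alpha_0>\alpha$ and $q\in(0,1)$, and set $x=0$.
- For $j=0,1,\dots$, as long as $\alpha_j=q^j\alpha_0>\alpha$, perform $l_0$ steps $x\leftarrow x-\beta\nabla\Phi_{\alpha_j}(x)$.
- Starting from the result $x_0$, iterate $x_{l+1}=x_l-\beta\nabla\Phi_\alpha(x_l)$.

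**Theorem 2.8** *Consider the model (4), and fix $\alpha>\alpha_*$. There are $\alpha_0,q,\beta,l_0$ and $\theta<1$, depending only on $c,k,\delta,\alpha$, such that with high probability*

$$\|x_l-x_\alpha^\delta\|\le\theta^{\,l}\qquad\text{for all }l\ge0,$$

*where $x_\alpha^\delta$ is the unique global minimizer of $\Phi_\alpha$.*

Proof:
Assume $|G|_*\le K$ and the conclusion of Theorem 2.7 with $\alpha_-=\alpha$. For $\alpha'\ge\alpha$, the Hessian of $\Phi_{\alpha'}$ at its minimizer is at least $2\kappa$, and the third derivative does not depend on $\alpha'$. So the Hessian is at least $\kappa$ on a ball of fixed radius $d\le1$ about $x_{\alpha'}^\delta$.

Choose $\alpha_0$ so that $\|x_{\alpha_0}^\delta\|\le\|y^\delta\|/\sqrt{\alpha_0}\le d$. Choose $\beta$ so that $1/\beta$ bounds the Hessians on these balls for $\alpha'\le\alpha_0$. Inside such a ball, a descent step reduces the distance to the center by the factor $\theta=1-\beta\kappa$.

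Adding the inequalities (5) for two parameters gives

$$\|x_{\alpha'}^\delta-x_{\alpha''}^\delta\|\le R_0|\alpha'-\alpha''|/\kappa .$$

Take $q$ so close to $1$ that consecutive minimizers are at most $d/2$ apart, and take $l_0$ with $\theta^{l_0}\le1/2$. By induction, each stage starts in the ball about its own minimizer. □

### 2.5 Sharpness of the threshold

**Theorem 2.9** *Consider the model (4) with $c\ge1$, and fix $0<\alpha\le\alpha_*$. For every $\kappa>0$, the probability that $\Phi_\alpha$ has growth $\kappa$ tends to zero.*

Proof:
Suppose otherwise. Proposition 2.4 gives a solution of (7) with $u<1\le c$, $\Lambda<1$ and $z>0$, which describes the minimizer along a subsequence. It is not regular, so $t\le0$. The first equation in (7) then forces $t<-k$ and $g>1$. In particular $a<1$, and hence $Q<1$.

Keep $Q$ fixed, and recall the function $f$ from the proof of Proposition 2.2. Replacing $t$ by $|t|$ leaves $z$ unchanged and lowers both $g$ and $\sigma$. Hence $f(|t|,Q)>0$. Also $f(\sqrt Q,Q)<0$, because $Q<1$.

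So $f(\cdot,Q)$ has a root $t^+\in(|t|,\sqrt Q)$. There $g^+<1<g$ and $z^+<z$, so $u^+<u$ and, by (8), $\Lambda^+<\Lambda$. Thus $(t^+,Q)$ is a regular solution for some $\alpha^+>\alpha_*$.

By Theorem 2.7, the point $x_{\alpha^+}^\delta$ has limiting squared norm $Q$ and limiting residual $\sigma^+-w^+$. Proposition 2.1, applied at $\alpha^+$, shows that this residual is strictly smaller than $\sigma-w=\rho$. So $x_{\alpha^+}^\delta$ gives $\Phi_\alpha$ a smaller value than its minimizer does, which is absurd. □

**Remark 2.10** Growth is equivalent to Lipschitz stability with respect to the a priori guess. Let $x(\bar x)$ minimize (2) with the penalty $\alpha\|x-\bar x\|^2$. Then (5) gives $\|x(\bar x)-x(0)\|\le2\alpha\|\bar x\|/\kappa$. Conversely, suppose that $\|x(\bar x)-x(0)\|\le L\|\bar x\|$ for all $\bar x$. Then

$$\Phi_\alpha(\tilde x)\ge\Phi_\alpha(x(0))+2\alpha\langle\bar x,\tilde x-x(0)\rangle-2\alpha L\|\bar x\|^2,$$

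and the choice $\bar x=(\tilde x-x(0))/(2L)$ gives growth $\alpha/(2L)$. In the situation of Theorem 2.9, the best constant $L$ therefore tends to infinity in probability, no matter how the minimizers are computed.

## 3 Square and overdetermined systems

### 3.1 An explicit parameter range

**Corollary 3.1** *Consider the model (4) with $c\le1$. Every $\alpha>0$ with $\alpha\ge4\delta^2$ exceeds $\alpha_*$, and for such $\alpha$, with high probability,*

$$\|x_\alpha^\delta-x_*\|\le\alpha^{1/4}.$$

*If $c=1$ and $\delta>0$, then $0<\alpha_*<4\delta^2$.*

Proof:
If a solution of (7) has $0<Q\le t<1$, then $ag\le t$ and $z/a\le1-t^2/Q\le1-t$. Hence

$$u\le ct,\qquad\Lambda\le ct^2+1-t<1,$$

and the solution is regular.

For large $\alpha$ we have $Q=O(t^2)$, so $Q<t$. Follow the curve of regular solutions as long as $Q<t$, and consider the limit at the end of this arc. If $t=1$ there, then $Q=1$, and $\alpha$ tends to $0$ by (8). Otherwise the limit is regular, so it has $Q=t$. In that case (7) gives

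$$\alpha=(1-ct)(1-t)\Big(2+\frac kt\Big),\qquad c\delta^2=(1-t)\Big(\frac kt(1-ct)+1-\frac{c(1+t)}2\Big)\ge\frac\alpha4 ,$$

where we used $1-c(1+t)/2\ge(1-ct)/2$. In both cases every positive $\alpha\ge4\delta^2$ has a regular solution with $Q\le t$.

For this solution, (8) and $g\le1/(1+k)$ give $\alpha\ge(1+k)(1-t)^2$. By (25), the squared error converges to

$$1-2t+Q\le1-t<\sqrt\alpha .$$

Finally, let $c=1$ and $\delta>0$. The limit of the regular solutions as $\alpha\downarrow\alpha_*$ has $z>0$ and $u^2+z/a\le1$. So $u=ag<1$, and $\alpha_*>0$ by (8). □

By (11), a solution of (7) with $t>0$, $u<\min\{1,c\}$ and $\Lambda=1$ is the endpoint of the regular curve. For example, let $c=1$, $k=1.1$ and $\delta^2=1.955$. Then $(t,Q,g)=(0.5,\,1.3,\,5/16)$ is such a solution, and $\alpha_*=0.55$ exactly.

### 3.2 Failure of the classical hypotheses for $n=m$

For $n=m$, the vector $F'(x_*)x_*$ has independent $N(0,(k+2)/m)$ entries and is independent of the restriction of $F'(x_*)$ to $x_*^\perp$. The source element in (3) is orthogonal to the range of this restriction, and it has inner product $1$ with $F'(x_*)x_*$. Hence

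$$\|\omega\|=\frac{\sqrt{m/(k+2)}}{|\zeta|},\qquad\zeta\sim N(0,1).$$

Since $\gamma\ge2\|B(x_*,x_*)\|\to\sqrt2$, condition (3) is violated by a factor of order $\sqrt m$.

The tangential cone condition, which underlies the usual iterative methods, fails as well. There is a unit vector $h\perp x_*$, determined by $F'(x_*)$, with $\|F'(x_*)h\|\to0$ in probability. The restriction of $B$ to $x_*^\perp$ is independent of $F'(x_*)$, so $\|B(h,h)\|\to1/\sqrt2$. For every fixed $s>0$ it follows that

$$\frac{\|F(x_*+sh)-F(x_*)-sF'(x_*)h\|}{\|F(x_*+sh)-F(x_*)\|}\to1 .$$

No cone constant below $1$ is therefore possible on a ball of fixed radius. Nevertheless, for $\delta>0$ and $\alpha=4\delta^2$, ITP/SD started at zero converges with high probability to the global minimizer, and this minimizer lies within $\sqrt{2\delta}$ of $x_*$.

## References

[1] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields*. Wiley, 2009.

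[2] P. C. Bellec. Out-of-sample error estimation for M-estimators with convex penalty. *Information and Inference*, 12, 2023.

[3] S. Bhojanapalli, B. Neyshabur, and N. Srebro. Global optimality of local search for low rank matrix recovery. *Advances in Neural Information Processing Systems*, 29, 2016.

[4] M. Celentano, Z. Fan, and S. Mei. Local convexity of the TAP free energy and AMP convergence for $\mathbb Z_2$-synchronization. *Ann. Statist.*, 51, 2023.

[5] C. Clason. Regularization of inverse problems. arXiv:2001.00617.

[6] H. W. Engl, K. Kunisch, and A. Neubauer. Convergence rates for Tikhonov regularization of nonlinear ill-posed problems. *Inverse Problems*, 5:523–540, 1989.

[7] Y. V. Fyodorov. A spin glass model for reconstructing nonlinearly encrypted signals corrupted by noise. *J. Stat. Phys.*, 175, 2019. arXiv:1805.06982.

[8] Y. V. Fyodorov and R. Tublin. Optimization landscape in the simplest constrained random least-square problem. arXiv:2112.13446.

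[9] Y. Gordon. Some inequalities for Gaussian processes and applications. *Israel J. Math.*, 50:265–289, 1985.

[10] P. J. Kamali and P. Urbani. Stochastic gradient descent outperforms gradient descent in recovering a high-dimensional signal in a glassy energy landscape. arXiv:2309.04788.

[11] M. Yu. Kokurin. On the convexity of the Tikhonov functional and iteratively regularized methods for solving irregular nonlinear operator equations. *Zh. Vychisl. Mat. Mat. Fiz.*, 50(4):651–664, 2010.

[12] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[13] R. Ramlau. A steepest descent algorithm for the global minimization of Tikhonov–Phillips functional. Berichte aus der Technomathematik 00–19, Universität Bremen, 2000.

[14] R. Ramlau. TIGRA, an iterative algorithm for regularizing nonlinear ill-posed problems. *Inverse Problems*, 19:433–465, 2003.

[15] E. Romanov and M. Gavish. Near-optimal matrix recovery from random linear measurements. arXiv:1705.09958.

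[16] D. Stöger and Y. Zhu. Non-convex matrix sensing: Breaking the quadratic rank barrier in the sample complexity. arXiv:2408.13276.

[17] D. Straziota and L. Saglietti. Isolating the hard core of phaseless inference: the phase selection formulation. Preprint, 2025.

[18] M. Vilucchio, Y. Dandi, M. Pirio Rossignol, C. Gerbelot, and F. Krzakala. Asymptotics of non-convex generalized linear models in high-dimensions: A proof of the replica formula. arXiv:2502.20003.

[19] W. Wang, S. W. Anzengruber, R. Ramlau, and B. Han. A global minimization algorithm for Tikhonov functionals with sparsity constraints. arXiv:1401.0435.
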